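\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Om}{\underline{\Omega}}
\newcommand{\ii}{\mathrm i}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\diag}{diag}

\title{Global Iteration Bounds for Minimizing the Pseudospectral Abscissa
of a Quadratic Matrix Polynomial}
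\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The subspace framework of Mehrmann and Mengi minimizes the
$\epsilon$-pseudospectral abscissa of a parameter-dependent quadratic matrix
polynomial. We bound the number of iterations that it needs to certify a global
minimum up to an error $\delta$. The subproblems are assumed to be solved
globally, and the polynomial is assumed to satisfy quantitative boundedness
conditions. The constants depend on the bounds in these conditions, but not on
the size of the polynomial. No simplicity or non-degeneracy is required.
If the parameters enter through a perturbation with fixed $r$-dimensional row
and column spaces, as they do for $r$ dampers, then
$O(r(\gamma+\delta)^{-1/2}\log(2/\delta))$ iterations suffice, regardless of the
number of parameters. Here $\gamma\in[0,1]$ measures how far the optimal value
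lies from the part of the pseudospectrum that the parameters cannot move. For a
general dependence on $d$ parameters the bound is $O(\delta^{-d/2})$, with a
constant that also depends on $d$ and on derivative bounds. Lower bounds on the
dimension of a certifying subspace show that the second bound has the optimal
order in $\delta$. The first is optimal up to a constant factor when $\gamma$ is
small and $0<\delta\le\gamma^2$.
\end{abstract}

\section{Introduction}

We study how many iterations a subspace method needs in order to minimize the
pseudospectral abscissa of a large quadratic matrix polynomial globally. The
method is due to Mehrmann and Mengi \cite{MM}. Its main application is the choice
of damper viscosities that make a vibrating structure robustly stable.

Let
\[
  P(\lambda;\nu)=\lambda^2M(\nu)+\lambda C(\nu)+K(\nu),
\]
where $M,C,K$ are real-analytic maps from an open set $\Omega\subseteq\R^d$ to
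$\C^{n\times n}$. Fix a nonempty compact set $\Om\subset\Omega$, a number
$\epsilon>0$ and nonnegative weights $w=(w_m,w_c,w_k)$. Put
$p(t)=(w_m^2t^4+w_c^2t^2+w_k^2)^{1/2}$, and let $\|\cdot\|$ denote the 2-norm.
For a subspace $\V\subseteq\C^n$, the \emph{reduced pseudospectrum} and its
abscissa are
\begin{align*}
 \Lambda^{\V}(\nu)&:=\{z\in\C \mid \|P(z;\nu)v\|\le\epsilon p(|z|)\|v\|
        \text{ for some nonzero }v\in\V\},\\
 \alpha^{\V}(\nu)&:=\sup\{\re z\mid z\in\Lambda^{\V}(\nu)\},
\end{align*}
with $\sup\emptyset=-\infty$. For $\V=\C^n$ these are the
$\epsilon$-pseudospectrum $\Lambda(\nu)$ and the $\epsilon$-pseudospectral
abscissa $\alpha(\nu)$. The task is to find
\[
  \alpha_*:=\inf\{\alpha(\nu)\mid\nu\in\Om\}.
\]
The following assumption is in force throughout Sections
\ref{sec:frame}--\ref{sec:low}.

\begin{assumption}\label{ass}
There are an invertible matrix $J\in\C^{n\times n}$ and numbers $2\le R\le B$
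such that, for every $\nu\in\Om$,
\begin{enumerate}
\item[(a)] $\Lambda(\nu)$ is nonempty and bounded, and its rightmost points
  satisfy $|z|\le R$;
\item[(b)] $\epsilon p(2R)\le(1-1/B)\,\smin(P(2R;\nu))$;
\item[(c)] $\|J\|$, $\|M(\nu)J\|$, $\|C(\nu)J\|$, $\|K(\nu)J\|$ and
  $\epsilon\|w\|$ are at most $B$;
\item[(d)] $\|P(z;\nu)Ju\|+\epsilon p(|z|)\|Ju\|\ge\|u\|/B$ for all $u\in\C^n$
  and $|z|\le2R$.
\end{enumerate}
\end{assumption}

This is a quantitative and somewhat stronger form of the boundedness assumption
in \cite{MM}. It holds with $J=I$ if $w\ne0$, if $\smin(M(\nu))>\epsilon w_m$ on
$\Om$, and if either $w_k>0$ or $K(\nu)$ is invertible on $\Om$
(Proposition~\ref{prop:B}). In particular, it holds for each damping example in
\cite{MM}. The matrix $J$ is used only in the analysis, where it can absorb a
stiffness matrix of large norm.

The convergence theorem \cite[Theorem 4.3]{MM} says that an iterate which occurs
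twice is a global minimizer. The resulting bound on the number of iterations is
of order $n$. We replace it by bounds that do not involve $n$. Let $N(\delta)$ be
the number of iterations at which the full and the reduced abscissa differ by
more than $\delta\in(0,1)$. At every other iteration the error is certified to be
at most $\delta$. Under Assumption~\ref{ass}, and with the subproblems solved
globally, our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:intro}
   N(\delta)\le L\,\frac{r}{\sqrt{\gamma+\delta}}\,\log\frac2\delta
\end{equation}
whenever the parameters enter through a perturbation with fixed $r$-dimensional
row and column spaces. The number $\gamma\in[0,1]$ is defined in
\eqref{eq:gamma} and may be zero. The constant $L$ depends only on $B$. Thus the
bound is linear in the number of dampers, and does not depend on $d$ or on the
shape of $\Om$. For $\gamma>0$ it is a global linear rate of convergence for the
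best iterate. Without the low-rank structure we prove
$N(\delta)=O(\delta^{-d/2})$ (Theorem~\ref{thm:general}), with a constant that
also depends on $d$ and on derivative bounds. Theorems \ref{thm:lower1} and
\ref{thm:lower2} show to what extent these bounds are optimal.

The closest earlier work besides \cite{MM} is \cite{AM}, which treats matrices
and proves a stagnation theorem and a local superlinear rate under
non-degeneracy assumptions. Both papers use the one-sided restrictions of
\cite{KV}. For Hermitian eigenvalue minimization, \cite{KMMM} proves global
convergence for compact operators without a global rate. It also proves local
superlinear convergence for one parameter, and for an extended method with
several parameters. Sharper local orders for one parameter are in \cite{KLV,KM}.
Exponential bounds on the approximation of eigenpairs under a spectral gap are
given in \cite{SK,Sri}. Our bounds complement the local ones: they hold from the
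first iteration, and allow multiple singular values, several rightmost points
and non-isolated minimizers. We know of no earlier bound of the form
\eqref{eq:intro} for these methods.

Several ingredients are borrowed. The observation that a low-rank
parameterization leads to parameter-independent approximation spaces comes from
model reduction \cite{BBB,BGT}. Lemma~\ref{lem:vol} is a version of the
determinant argument of \cite{DPW} for greedy reduced bases. The estimate
\eqref{eq:glaeser} is a matrix form of Glaeser's inequality for nonnegative
functions \cite{Gla}. The packing argument for Theorem~\ref{thm:general} follows
Dudley's approximation of convex sets \cite{Dud}, in Minty's coordinates
\cite{Min}.

\medskip\noindent
\textbf{Outline.} Section~\ref{sec:frame} recalls the framework and estimates the
error of a reduced abscissa. Section~\ref{sec:gen} treats a general parameter
dependence, and Section~\ref{sec:low} proves \eqref{eq:intro}. The lower bounds
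are in Section~\ref{sec:lower}. Section~\ref{sec:damp} specializes the results
to damping optimization, and Section~\ref{sec:end} discusses their limitations.

\section{The subspace framework}\label{sec:frame}

\subsection{The algorithm}
By definition, $\alpha^{\V}(\nu)$ is nondecreasing in $\V$. In particular,
$\alpha^{\V}(\nu)\le\alpha(\nu)$.

\begin{algo}[Subspace framework \cite{MM}]\label{alg}
Start from any subspace $\V_0$. For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item Choose $\nu_k\in\Om$ with $\alpha^{\V_{k-1}}(\nu_k)\le\alpha_*$.
\item Compute a globally rightmost point $z_k$ of $\Lambda(\nu_k)$, and a right
  singular vector $v_k$ for $\smin(P(z_k;\nu_k))$.
\item Set $\V_k=\V_{k-1}+\spn\{v_k\}$.
\end{enumerate}
\end{algo}

In \cite{MM}, the point $\nu_k$ is a global minimizer of $\alpha^{\V_{k-1}}$.
Every such minimizer satisfies the inequality in step~1, and this inequality is
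all that we use. Ties in steps 1 and 2 may be broken arbitrarily.

\textbf{Termination.} The computable \emph{gap}
\[
  \Delta_k:=\alpha(\nu_k)-\alpha^{\V_{k-1}}(\nu_k)\in[0,\infty]
\]
satisfies $0\le\alpha(\nu_k)-\alpha_*\le\Delta_k$. For $\delta\in(0,1)$, let
\[
  N(\delta):=\#\{k\ge1\mid\Delta_k>\delta\}.
\]
If the algorithm is stopped when $\Delta_k\le\delta$, it returns a point with
$\alpha(\nu_k)\le\alpha_*+\delta$ after at most $N(\delta)+1$ iterations. We
write $\bar\Delta_k:=\min\{1,\Delta_k\}$. By Assumption~\ref{ass}(a),
\begin{equation}\label{eq:loc}
  0\le\re z_k-\alpha_*\le\min\{\Delta_k,\,2R\bar\Delta_k\}.
\end{equation}

\subsection{Error of the reduced pseudospectral abscissa}
Define the Hermitian matrix
\[
  H(z;\nu):=J^*\bigl(P(z;\nu)^*P(z;\nu)-\epsilon^2p(|z|)^2I\bigr)J .
\]
Then $z\in\Lambda^{\V}(\nu)$ if and only if $u^*H(z;\nu)u\le0$ for some $u\neq0$
with $Ju\in\V$. With $z=x+\ii y$, the matrix $H$ is a polynomial of degree at
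most four in $(x,y)$. The norms of its coefficients are bounded in terms of $B$.

Unless stated otherwise, $L$ and $c$ denote positive constants that depend only
on $B$ and may change from one occurrence to the next. The symbol $\preceq$
denotes the Loewner order.

For matrices, it is known that the smallest singular value has no critical point
at a rightmost point of a pseudospectrum; see \cite{GO} and
\cite[Section 2.2]{MM}. We need a quantitative statement that is valid at
multiple singular values.

\begin{lemma}[Linear Growth]\label{lem:growth}
Let $\nu\in\Om$ and $\re z\ge\alpha(\nu)$. Then $H(z;\nu)\succeq0$. If in
addition $|z|\le2R$, then
\[
  H(z;\nu)\succeq c_0\,(\re z-\alpha(\nu))\,I,\qquad c_0:=1/(72B^4).
\]
\end{lemma}

\begin{proof}
We suppress $\nu$. For $\re z>\alpha$ we have $\smin(P(z))>\epsilon p(|z|)$,
which gives the first claim by continuity. On this open half-plane,
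\[
  G(z):=\epsilon\begin{bmatrix}w_mz^2I\\ w_czI\\ w_kI\end{bmatrix}P(z)^{-1}
\]
is holomorphic, and $\|G(z)\|=\epsilon p(|z|)/\smin(P(z))<1$. For unit vectors
$a,b$, the function $h=1-\re(a^*Gb)$ is therefore positive and harmonic. Moreover,
$h(2R)\ge1/B$ by Assumption~\ref{ass}(b). The map
$\omega=(z-2R)/(z+2R-2\alpha)$ takes the half-plane onto the unit disk. Since
$|\alpha|\le R$, Harnack's inequality gives, for $|z|\le 2R$,
\[
  h(z)\ge\frac1B\,\frac{1-|\omega|}{1+|\omega|}\ge\frac{1-|\omega|^2}{4B}
  =\frac{(\re z-\alpha)(2R-\alpha)}{B\,|z+2R-2\alpha|^2}
  \ge\frac{\re z-\alpha}{36B^2}.
\]
Taking the infimum over $a,b$ gives the same lower bound for $1-\|G(z)\|$. For
$v=Ju$ we have $\epsilon p(|z|)\|v\|\le\|G(z)\|\,\|P(z)v\|$, and hence
\[
  u^*H(z)u=\|P(z)v\|^2-\epsilon^2p(|z|)^2\|v\|^2
  \ge\frac{1-\|G(z)\|}{2}\bigl(\|P(z)v\|+\epsilon p(|z|)\|v\|\bigr)^2 .
\]
Assumption~\ref{ass}(d) completes the proof.
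\end{proof}

Put $u_k:=J^{-1}v_k/\|J^{-1}v_k\|$. Since $u_k^*H(z_k;\nu_k)u_k\le0$, the lemma
implies
\begin{equation}\label{eq:null}
  H(z_k;\nu_k)\succeq0,\qquad H(z_k;\nu_k)u_k=0 .
\end{equation}
The next result turns a small Rayleigh quotient into a small error in the
abscissa. It shows in particular that the reduced pseudospectrum is then
nonempty.

\begin{lemma}[Error Bound]\label{lem:err}
Let $\nu\in\Om$, let $|y|\le R$, and let $u\ne0$ satisfy $Ju\in\V$. Then
\[
  \min\{1,\alpha(\nu)-\alpha^{\V}(\nu)\}\le
  L\,\frac{u^*H(\alpha(\nu)+\ii y;\nu)u}{\|u\|^2}.
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$, $f(t)=u^*H(\alpha(\nu)+t+\ii y;\nu)u$ and $\rho=f(0)\ge0$. Choose
$L_0\ge1$, depending only on $B$, with $|f''|\le L_0$ on $[-1,1]$. Put
$t_0=c_0/(2L_0)$. We prove the claim with $L=4/(c_0t_0)$, so we may assume
$\rho\le c_0t_0/4$. By Lemma~\ref{lem:growth},
\[
  c_0t_0\le f(t_0)\le\rho+f'(0)t_0+L_0t_0^2/2\le f'(0)t_0+c_0t_0/2 .
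\]
Hence $f'(0)\ge c_0/2$. For $t=4\rho/c_0\le t_0$ it follows that
\[
  f(-t)\le\rho-c_0t/2+L_0t^2/2\le\rho-c_0t/4=0 .
\]
Thus $\alpha^{\V}(\nu)\ge\alpha(\nu)-4\rho/c_0$.
\end{proof}

\section{General parameter dependence}\label{sec:gen}

In this section only, we enlarge $B$ so that the following holds. This is always
possible by compactness.
\begin{enumerate}
\item[(e)] The set $\Om$ lies in a cube of side $B$, and its closed
$1/B$-neighborhood lies in $\Omega$. On this neighborhood, $MJ$, $CJ$, $KJ$ and
their first and second partial derivatives have norm at most $B$.
\end{enumerate}
The constants in this section may depend on $B$ and $d$.

\begin{lemma}[Quadratic Minorants]\label{lem:minor}
There is a constant $\kappa$ with the following property. Let $\nu\in\Om$, let
$z$ be a rightmost point of $\Lambda(\nu)$, and let $v$ be a right singular
vector for $\smin(P(z;\nu))$. Then there is $g\in\R^d$ with $\|g\|\le\kappa$ such
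that
\[
  \alpha^{\spn\{v\}}(\nu+h)\ge\alpha(\nu)+g^Th-\kappa\|h\|^2
  \qquad\text{if }\nu+h\in\Om\text{ and }\|h\|\le1/\kappa .
\]
\end{lemma}

\begin{proof}
Let $u=J^{-1}v/\|J^{-1}v\|$ and $f(t,h)=u^*H(z+t;\nu+h)u$. For $|t|\le1$ and
$\|h\|\le1/B$, the gradient and the Hessian of $f$ have norm at most some
constant $L_0$. By Lemma~\ref{lem:growth}, $f(0,0)=0$ and $f_t(0,0)\ge c_0$. Set
\[
 g=-\frac{\nabla_hf(0,0)}{f_t(0,0)},\qquad L_1=1+\frac{L_0}{c_0},\qquad
 \kappa=\max\Bigl\{B,\,L_1,\,\frac{L_0(L_1^2+1)}{2c_0}\Bigr\}.
\]
For $\|h\|\le1/\kappa$, the number $t=g^Th-\kappa\|h\|^2$ satisfies
$|t|\le L_1\|h\|\le1$. Taylor's theorem gives
\[
  f(t,h)\le-\kappa c_0\|h\|^2+\tfrac12L_0(L_1^2+1)\|h\|^2\le0 .
\]
Therefore $z+t\in\Lambda^{\spn\{v\}}(\nu+h)$.
\end{proof}

It follows that $|\alpha(\nu)-\alpha(\nu')|\le(\kappa+1)\|\nu-\nu'\|$ for
$\nu,\nu'\in\Om$ at distance at most $1/\kappa$. So $\alpha$ attains its infimum
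at some $\nu_*\in\Om$, and step~1 of Algorithm~\ref{alg} can always be carried
out.

\begin{theorem}[General Iteration Bound]\label{thm:general}
Under Assumption~\ref{ass} and condition \textup{(e)}, Algorithm~\ref{alg}
satisfies $N(\delta)\le L\delta^{-d/2}$ for all $\delta\in(0,1)$, where $L$
depends only on $B$ and $d$.
\end{theorem}

\begin{proof}
Partition $\Om$ into at most $L$ pieces of diameter at most $1/\kappa$. Let $g_k$
be the vector that Lemma~\ref{lem:minor} assigns to $(\nu_k,z_k,v_k)$, and put
$\omega_k=g_k+(2\kappa+1)\nu_k$. Suppose that $j<k$ and that $\nu_j,\nu_k$ lie in
the same piece. With $h=\nu_k-\nu_j$, the lemma and $v_j\in\V_{k-1}$ give
\[
 \alpha^{\V_{k-1}}(\nu_k)\ge\alpha(\nu_j)+g_j^Th-\kappa\|h\|^2,\qquad
 \alpha(\nu_j)\ge\alpha(\nu_k)-g_k^Th-\kappa\|h\|^2 .
\]
Adding these inequalities and using $a^Th\le\|a+h\|^2/4$, we obtain
\[
  \Delta_k\le(g_k-g_j+2\kappa h)^Th\le\|\omega_k-\omega_j\|^2/4 .
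\]
Within one piece, the points $\omega_k$ with $\Delta_k>\delta$ are thus
$2\sqrt\delta$-separated. They lie in a ball of radius $L$ in $\R^d$, so there
are at most $L\delta^{-d/2}$ of them.
\end{proof}

\section{Low-rank parameter dependence}\label{sec:low}

We now drop condition (e). We assume instead that there are
$X,Y\in\C^{n\times r}$ of rank $r\ge1$ such that
\begin{equation}\label{eq:lowrank}
  P(\lambda;\nu)-P(\lambda;\nu')\in\{XDY^*\mid D\in\C^{r\times r}\}
  \qquad\text{for all }\lambda\in\C\text{ and }\nu,\nu'\in\Om .
\end{equation}
The restriction of $P$ to $\mathcal N:=\ker Y^*$ does not depend on $\nu$. Hence
$\alpha^{\mathcal N}$ is a constant that is at most $\alpha_*$, and we define the
\emph{separation}
\begin{equation}\label{eq:gamma}
  \gamma:=\min\{1,\alpha_*-\alpha^{\mathcal N}\}\in[0,1].
\end{equation}

\begin{theorem}[Low-Rank Iteration Bound]\label{thm:main}
Under Assumption~\ref{ass} and condition \eqref{eq:lowrank}, Algorithm~\ref{alg}
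satisfies
\[
  N(\delta)\le L\,\frac{r}{\sqrt{\gamma+\delta}}\,\log\frac2\delta
  \qquad\text{for all }\delta\in(0,1),
\]
where $L$ depends only on $B$.
\end{theorem}

The proof groups the iterations by the position of $z_k$ in the complex plane,
rather than by the position of $\nu_k$. When the points $z_k$ lie in a small
rectangle, the vectors $u_k$ are close to a single subspace of dimension $2r$ in
a suitable norm. Hence only a few of them can be far from the span of their
predecessors.

\subsection{Auxiliary estimates}

\begin{lemma}[cf.\ \cite{DPW}]\label{lem:vol}
Let $x_1,\dots,x_N$ be vectors in an inner product space. Let
$\mathcal S_0,\mathcal S_1$ be subspaces of dimensions at most $m_0$ and $m_1$,
where $m_0\le m_1\le N$. Suppose that $\|x_j\|\le b_0$,
$\dist(x_j,\mathcal S_0)\le b_1$ and $\dist(x_j,\mathcal S_1)\le b_2$ for all
$j$. Then, for some $j$,
\[
 \dist(x_j,\spn\{x_1,\dots,x_{j-1}\})\le
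 \sqrt3\,\bigl(b_0^{m_0}\,b_1^{m_1-m_0}\,b_2^{N-m_1}\bigr)^{1/N}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of the Gram matrix of
the $x_j$. The product of the $N$ distances in question is $\prod_i\sigma_i$. By
the Eckart--Young theorem,
\[
 \sum_{i}\sigma_i^2\le Nb_0^2,\qquad \sum_{i>m_0}\sigma_i^2\le Nb_1^2,\qquad
 \sum_{i>m_1}\sigma_i^2\le Nb_2^2 .
\]
Split the indices into consecutive groups of sizes $n_0=m_0$, $n_1=m_1-m_0$ and
$n_2=N-m_1$, omitting empty groups. The inequality between arithmetic and
geometric means gives $\prod_i\sigma_i^2\le\prod_l(Nb_l^2/n_l)^{n_l}$. Its
weighted form gives $\prod_l(N/n_l)^{n_l/N}\le3$.
\end{proof}

Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\Col(X)$ and
$\Col(J^*Y)$. Put $Q(z)=P(z;\nu_*)J$. By \eqref{eq:lowrank},
\[
  P(z;\nu)J=Q(z)+U_1DU_2^*,\qquad
  D=D(z;\nu):=U_1^*\bigl(P(z;\nu)J-Q(z)\bigr)U_2 .
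\]
Define
\[
 F(z):=\begin{bmatrix}U_2&Q(z)^*U_1\end{bmatrix}\in\C^{n\times2r},\qquad
 W(z;\nu):=I-\begin{bmatrix}D^*D&D^*\\ D&0\end{bmatrix},
\]
and $E(z):=H(z;\nu_*)+F(z)F(z)^*$. Multiplying out gives
\begin{equation}\label{eq:split}
  H(z;\nu)=E(z)-F(z)W(z;\nu)F(z)^* .
\end{equation}
Only $W$ depends on $\nu$. The matrices $E,F,W$ are polynomials of degree at most
four in $(x,y)$, with coefficients of norm at most $L$. By
Lemma~\ref{lem:growth}, $E(z)\succeq F(z)F(z)^*\succeq0$ for $\re z\ge\alpha_*$.
Consequently,
\begin{equation}\label{eq:dom}
  H(z_k;\nu_k)\preceq L\,E(z_k)\qquad\text{for all }k .
\end{equation}

A \emph{cell} of scale $s\in(0,1]$ is a rectangle
\[
 \mathcal C=\{x+\ii y\mid |x-x_0|\le s,\ |y-y_0|\le\sqrt s\,\}
\]
whose center $\zeta=x_0+\ii y_0$ satisfies $\alpha_*\le x_0\le R$ and
$|y_0|\le R$. With a cell we associate the positive definite matrix
$T:=E(\zeta)+sI$ and the norms $\|u\|_T=\|T^{1/2}u\|$ and
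$\|u\|_{T^{-1}}=\|T^{-1/2}u\|$. Note that $sI\preceq T\preceq LI$.

\begin{lemma}[Estimates on a Cell]\label{lem:cell}
Let $\mathcal C$ be a cell of scale $s$, and suppose that $z_k\in\mathcal C$.
\begin{enumerate}
\item[(i)] $-LT\preceq E(z)\preceq LT$ for all $z\in\mathcal C$.
\item[(ii)] $\|H(z;\nu_k)u_k\|_{T^{-1}}\le L\sqrt s$ for all $z\in\mathcal C$.
\item[(iii)] The distance from $u_k$ to $\Col(T^{-1}F(\zeta))$ in the norm
  $\|\cdot\|_T$ is at most $L\sqrt s$.
\item[(iv)] If $Ju\in\V_{k-1}$, then
  $\bar\Delta_k\|u\|^2\le L\min\{\|u\|_T^2,\ \|u-u_k\|_T^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\Phi,z')$ be either $(E,\zeta)$ or $(H(\cdot\,;\nu_k),z_k)$. In both cases
$\Phi\succeq0$ on the vertical line through $z'$. For real $|t|\le2$, Taylor's
theorem gives
\[
  0\preceq\Phi(z'+\ii t)\preceq\Phi(z'+\ii t)+\Phi(z'-\ii t)
  \preceq2\Phi(z')+Lt^2I .
\]
Every point of $\mathcal C$ is reached from $z'$ by a vertical move of length at
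most $2\sqrt s$ and a horizontal move of length at most $2s$. Hence
\begin{equation}\label{eq:glaeser}
  -LsI\preceq\Phi(z)\preceq2\Phi(z')+LsI\qquad(z\in\mathcal C).
\end{equation}
With $\Phi=E$ this proves (i). Together with \eqref{eq:dom}, it also gives
\begin{equation}\label{eq:domT}
  H(z_k;\nu_k)\preceq LT .
\end{equation}

Now take $\Phi=H(\cdot\,;\nu_k)$, and let $L_0$ be the constant in
\eqref{eq:glaeser}. By \eqref{eq:null}, \eqref{eq:glaeser} and \eqref{eq:domT},
the matrix $A=H(z;\nu_k)+L_0sI$ satisfies $0\preceq A\preceq LT$ and
$u_k^*Au_k\le Ls$. The Cauchy--Schwarz inequality for $A$ yields
$|u^*Au_k|\le L\sqrt s\,\|u\|_T$ for all $u$. That is,
$\|Au_k\|_{T^{-1}}\le L\sqrt s$. Since $\|su_k\|_{T^{-1}}\le\sqrt s$, this proves
(ii).

By \eqref{eq:split},
\[
 u_k-T^{-1}F(\zeta)W(\zeta;\nu_k)F(\zeta)^*u_k=T^{-1}(H(\zeta;\nu_k)+sI)u_k ,
\]
so (iii) follows from (ii). Finally, Lemma~\ref{lem:err} and \eqref{eq:null} give
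\[
  \bar\Delta_k\|u\|^2\le L\,u^*H(z_k;\nu_k)u=L\,(u-u_k)^*H(z_k;\nu_k)(u-u_k),
\]
and (iv) follows from \eqref{eq:domT}.
\end{proof}

\subsection{A bound without separation}

\begin{proposition}\label{prop:free}
For all $\delta\in(0,1)$ we have $N(\delta)\le L\,r\,\delta^{-1/2}\log(2/\delta)$.
\end{proposition}

\begin{proof}
Fix $t\in(0,1]$, and consider the indices $k$ with $t/2<\bar\Delta_k\le t$. Put
$s=\theta t$, where $\theta\in(0,1]$ is a constant to be chosen. By
\eqref{eq:loc}, the corresponding points $z_k$ are covered by at most
$L\theta^{-3/2}t^{-1/2}$ cells of scale $s$. We claim that at most
$N:=\lceil r\log_2(8/s)\rceil$ of these indices belong to any one cell.

Suppose that there are $N+1$ of them, say $k_1<\dots<k_{N+1}$. Apply
Lemma~\ref{lem:vol} to $u_{k_1},\dots,u_{k_N}$ in the norm $\|\cdot\|_T$, with
$\mathcal S_0=\mathcal S_1=\Col(T^{-1}F(\zeta))$ and $m_0=m_1=2r$. By
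Lemma~\ref{lem:cell}(iii) we may take $b_0=L$ and $b_1=b_2=L\sqrt s$. We obtain
an index $k=k_j$ with $j\le N$ and a vector $u$ with $Ju\in\V_{k-1}$ such that
\[
  \|u_k-u\|_T\le L\sqrt s\;s^{-r/N}\le2L\sqrt s .
\]
If $\|u\|\ge1/2$, then Lemma~\ref{lem:cell}(iv) gives $\bar\Delta_k\le Ls$.
Otherwise, $u'=u_k-u$ satisfies $\|u'\|>1/2$ and
$Ju'\in\V_k\subseteq\V_{k_{N+1}-1}$. Lemma~\ref{lem:cell}(iv), applied to $u'$ at
the index $k_{N+1}$, then gives $\bar\Delta_{k_{N+1}}\le Ls$. In both cases $L$
does not depend on $\theta$. For a sufficiently small $\theta$ we have
$Ls\le t/2$, a contradiction.

Thus at most $Lr\,t^{-1/2}\log(2/t)$ indices satisfy $t/2<\bar\Delta_k\le t$.
Summing over the values $t=1,\frac12,\frac14,\dots$ that exceed $\delta$ proves
the proposition.
\end{proof}

\subsection{Linear convergence under separation}

When $\gamma>0$, the cells need not shrink below the scale $\gamma$. Higher
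accuracy is obtained by Taylor expansion on a fixed cell instead.

\begin{proposition}\label{prop:sep}
There is an integer $\ell_0$, depending only on $B$, such that for
$0<\delta<\gamma$,
\[
  \#\{k\mid\delta<\Delta_k\le2^{-\ell_0}\gamma\}\le L\,r\,\gamma^{-1/2}\log(1/\delta).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a lower bound for $E$.} Let $\zeta=\alpha_*+\ii y_0$ with
$|y_0|\le R$, and write $H_*=H(\zeta;\nu_*)\succeq0$. Decompose a vector as
$u=a+b$ with $a\in\Col(U_2)$ and $U_2^*b=0$. Then $Jb\in\mathcal N$, so
Lemma~\ref{lem:err} with $\nu=\nu_*$ and $\V=\mathcal N$ gives
\[
  \gamma\|b\|^2\le L\,b^*H_*b\le2L\,(u^*H_*u+a^*H_*a).
\]
Both $u^*H_*u$ and $\|a\|^2=\|U_2^*u\|^2$ are at most $u^*E(\zeta)u$, and
$\|H_*\|\le L$. Therefore $E(\zeta)\succeq c\gamma I$. For the cell $\mathcal C$
of scale $\gamma$ with center $\zeta$, this means that $E(\zeta)\succeq cT$.

\emph{Step 2: expansion on a cell.} Use the coordinates
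$x=\alpha_*+\gamma\xi$ and $y=y_0+\sqrt\gamma\,\eta$, in which $\mathcal C$ is
the square $[-1,1]^2$. Extend all matrices in \eqref{eq:split}, including $F^*$,
to complex $(\xi,\eta)$ as polynomials. The identity \eqref{eq:split} remains
valid.

Consider a polynomial of degree at most four in each of two variables, with
values in a normed space. By Lagrange interpolation on a $5\times5$ grid, its
coefficients are bounded by an absolute multiple of its maximum norm on
$[-1,1]^2$. By Lemma~\ref{lem:cell}(i), the coefficients of
$\widehat E=T^{-1/2}ET^{-1/2}$ therefore have norm at most $L$. By Step~1,
$\widehat E(0,0)\succeq cI$. Hence there is a constant $\theta\in(0,1]$ such that
$\widehat E$ is invertible, with $\|\widehat E^{-1}\|\le L$, on the complex
polydisk $|\xi|,|\eta|\le\theta$. In the same way, if $z_k\in\mathcal C$, then
Lemma~\ref{lem:cell}(ii) gives
$\|H(\cdot\,;\nu_k)u_k\|_{T^{-1}}\le L\sqrt\gamma$ on this polydisk. So the
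function
\begin{equation}\label{eq:phi}
  \phi_k:=u_k-E^{-1}H(\cdot\,;\nu_k)u_k=(E^{-1}F)\,\bigl(W(\cdot\,;\nu_k)F^*u_k\bigr)
\end{equation}
is holomorphic on a neighborhood of the polydisk, and
$\|\phi_k-u_k\|_T\le L\sqrt\gamma$ on the polydisk. Write
\[
  \phi_k=\sum_{i,j\ge0}\phi_{k,ij}\,\xi^i\eta^j,\qquad
  E^{-1}F=\sum_{i,j\ge0}Z_{ij}\,\xi^i\eta^j .
\]
The matrices $Z_{ij}\in\C^{n\times2r}$ do not depend on $k$. By \eqref{eq:phi},
\begin{equation}\label{eq:coefspace}
  \phi_{k,ij}\in\sum_{i'\le i,\ j'\le j}\Col(Z_{i'j'}).
\end{equation}
Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
 \|\phi_{k,00}-u_k\|_T\le L\sqrt\gamma,\qquad
 \|\phi_{k,ij}\|_T\le L\sqrt\gamma\,\theta^{-i-j}\quad(i+j>0).
\end{equation}

\emph{Step 3: counting.} Take $\ell_0\ge2$ with $2^{-\ell_0/2}\le\theta$. For
$\ell\ge\ell_0$, say that $k$ has \emph{level} $\ell$ if
\[
  4^{-\ell}\gamma<\Delta_k\le2^{-\ell}\gamma .
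\]
Fix at most $L\gamma^{-1/2}$ values $y_0\in[-R,R]$ so that every point of
$[-R,R]$ is within $\theta\sqrt\gamma/2$ of one of them. Assign each index $k$ of
level $\ell$ to a value $y_0$ that is nearest to $\im z_k$. By \eqref{eq:loc},
the coordinates of $z_k$ in the corresponding cell satisfy
\[
  0\le\xi_k\le2^{-\ell}\le\theta\,2^{-\ell/2},\qquad|\eta_k|\le\theta/2 .
\]
By \eqref{eq:null}, $u_k=\phi_k(\xi_k,\eta_k)$. Let
\[
  \mathcal S_0=\Col(Z_{00}),\qquad
  \mathcal S_1=\sum_{i<8,\ j<4\ell}\Col(Z_{ij}).
\]
Their dimensions are at most $m_0=2r$ and $m_1=64r\ell$. By
\eqref{eq:coefspace} and \eqref{eq:cauchy}, the distances in the norm
$\|\cdot\|_T$ satisfy $\dist(u_k,\mathcal S_0)\le L\sqrt\gamma$ and
\[
 \dist(u_k,\mathcal S_1)\le L\sqrt\gamma\sum_{i\ge8\text{ or }j\ge4\ell}
 2^{-i\ell/2}\,2^{-j}\le8L\sqrt\gamma\,2^{-4\ell}.
\]

Suppose that
\[
  N=\bigl\lceil128r\ell+2r\ell^{-1}\log_2(1/\gamma)\bigr\rceil
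\]
indices of level $\ell$ are assigned to the same cell. Then $m_1/N\le1/2$ and
$\gamma^{-r/N}\le2^{\ell/2}$. Lemma~\ref{lem:vol}, applied to the corresponding
vectors in increasing order of their indices, yields one such index $k$ and a
vector $u$ with $Ju\in\V_{k-1}$ such that
\[
  \|u_k-u\|_T\le L\sqrt\gamma\;\gamma^{-r/N}\,2^{-4\ell(1-m_1/N)}
  \le L\sqrt\gamma\;2^{-3\ell/2}.
\]
Since $T\succeq\gamma I$, we have $\|u_k-u\|\le L2^{-3\ell/2}\le1/2$ if $\ell_0$
is large enough. Lemma~\ref{lem:cell}(iv) now gives
$\Delta_k=\bar\Delta_k\le L\,8^{-\ell}\gamma$. For large enough $\ell_0$ this
contradicts $\Delta_k>4^{-\ell}\gamma$. The choice of $\ell_0$ depends only on
$B$.

Every index counted in the proposition has a level
$\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ with $\ell<\log_2(\gamma/\delta)$. Over
these levels, $\sum\ell\le2\log_2(\gamma/\delta)$ and $\sum\ell^{-1}\le1$. Each
cell therefore accounts for at most
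\[
  256r\log_2(\gamma/\delta)+2r\log_2(1/\gamma)\le256r\log_2(1/\delta)
\]
indices, and there are at most $L\gamma^{-1/2}$ cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta\ge\gamma$, the theorem follows from Proposition~\ref{prop:free}. If
$\delta<\gamma$, Propositions \ref{prop:free} and \ref{prop:sep} give
\[
 N(\delta)\le N(2^{-\ell_0}\gamma)+Lr\gamma^{-1/2}\log(1/\delta)
 \le Lr\gamma^{-1/2}\log(2/\delta),
\]
and $\gamma^{-1/2}\le\sqrt2\,(\gamma+\delta)^{-1/2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Say that a subspace $\V$ is \emph{$\delta$-certifying} if
$\alpha^{\V}(\nu)\ge\alpha_*-\delta$ for all $\nu\in\Om$. If $\V_{k-1}$ is not
$\delta$-certifying and $\nu_k$ minimizes $\alpha^{\V_{k-1}}$ globally, then
$\Delta_k>\delta$. A lower bound on the dimension of certifying subspaces thus
limits Algorithm~\ref{alg}, and any other rule for expanding the subspaces.

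Both examples have $P(\lambda;\nu)=\lambda I-A(\nu)$, $\epsilon=1$, $w=(0,0,1)$
and $\|A(\nu)\|\le4$. They satisfy Assumption~\ref{ass} with $J=I$ and $R=B=5$.

\subsection{General parameter dependence}

\begin{theorem}\label{thm:lower1}
Let $d\ge1$ and $0<\delta\le(2d+1)^{-2}$. There is a problem on $\Om=[0,1]^d$,
satisfying Assumption~\ref{ass} and condition \textup{(e)} with $B=5$, for which
every $\delta$-certifying subspace has dimension greater than
$\frac12\lfloor\delta^{-1/2}/(2d+1)\rfloor^d$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\delta^{-1/2}/(2d+1)\rfloor$ and $h=1/((2d+1)m)$, so that
$h^2\ge\delta$. Let $\chi$ range over the grid
$\{h/2,3h/2,\dots,1-h/2\}^d$, and put
\[
  A(\nu)=-\diag\bigl(\|\nu-\chi\|^2/d\bigr)_\chi .
\]
Condition (e) holds, and $\alpha(\nu)=1-\min_\chi\|\nu-\chi\|^2/d\ge1-h^2/4$.

Divide the grid into $m^d$ cubic blocks of $(2d+1)^d$ points. Let $\Pi_j$ be the
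coordinate projector of the $j$th block, and let $\Pi$ be the orthogonal
projector onto $\V$. Then $\sum_j\|\Pi_j\Pi\|_F^2=\dim\V$. If
$\dim\V\le m^d/2$, there is a block such that $\|\Pi_jv\|^2\le1/2$ for all unit
vectors $v\in\V$. Let $\nu$ be its center. The grid points outside the block are
at distance at least $(d+1)h$ from $\nu$, so
\[
  v^*A(\nu)v\le-(d+1)^2h^2/(2d)\le-2h^2 .
\]
The inequality $\|(zI-A(\nu))v\|\le1$ implies $\re z\le1+v^*A(\nu)v$. Hence
$\alpha^{\V}(\nu)\le1-2h^2<\alpha_*-\delta$.
\end{proof}

\subsection{Low-rank parameter dependence}

\begin{theorem}\label{thm:lower2}
There is an absolute constant $c>0$ with the following property. Let $r\ge1$,
$0<\gamma\le1/3$ and $0<\delta\le c\gamma$. Then there is a problem on a box in
$\R^r$ that satisfies Assumption~\ref{ass} with $B=5$, satisfies
\eqref{eq:lowrank} with rank $r$ and separation $\gamma$, and for which every
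$\delta$-certifying subspace has dimension greater than
\[
   c\,r\,\gamma^{-1/2}\log(\gamma/\delta).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a building block.} Let $q\ge1$ be an integer to be chosen, and put
\[
 x_*=1+\gamma,\quad h=\sqrt{x_*^2-1},\quad m=\lceil q/h\rceil,\quad
 \mu=\frac{h^2}{\sqrt{30q}},\quad y_l=\frac{lh}{q}\quad(1\le l\le m).
\]
Then $2\gamma\le h^2\le3\gamma\le1$, $y_l\in[0,2]$ and $m\mu^2\le1$. For
$a\in\C$, define the $(m+1)\times(m+1)$ matrix
\[
  A_a=\begin{bmatrix}a&0\\ \mu\mathbf 1&\ii\diag(y_1,\dots,y_m)\end{bmatrix},
\]
where $\mathbf 1$ is the vector of ones. For $z=x+\ii y$ with $x>1$, set
\[
 D_l=x^2-1+(y-y_l)^2,\qquad
 \beta_l=\frac{\mu\,(x-\ii(y-y_l))}{D_l},\qquad
 \psi=\mu^2\sum_l\frac1{D_l}.
\]
Completing squares shows that, for $v=(v_0,b)\in\C\times\C^m$,
\begin{equation}\label{eq:square}
 \|(zI-A_a)v\|^2-\|v\|^2=S_a(z)|v_0|^2+\sum_lD_l\,|b_l-\beta_lv_0|^2,
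 \qquad S_a(z):=|z-a|^2-1-\psi .
\end{equation}

On the line $x=x_*$, regard $\psi$ and $\beta=(\beta_l)$ as functions of $y$.
There $D_l=h^2+(y-y_l)^2$. Comparison with an integral gives
$\sum_l1/D_l\le(1+\pi q)/h^2\le5q/h^2$. Termwise differentiation then yields
\begin{equation}\label{eq:psi}
  \psi\le h^2/6,\qquad|\psi'|\le\psi/h,\qquad|\psi''|\le6\psi/h^2\le1 .
\end{equation}
Moreover, $|\beta_l|^2=\mu^2(D_l^{-1}+D_l^{-2})$ and
$|\beta_l'|\le2|\beta_l|/h$. Hence
\begin{equation}\label{eq:beta}
  \|\beta\|^2\le1/3,\qquad\|\beta'\|\le2/h .
\end{equation}
Define the real-analytic function
\[
  a(t)=x_*-\sqrt{1+\psi(t)-\psi'(t)^2/4}+\ii\bigl(t-\psi'(t)/2\bigr).
\]
By \eqref{eq:psi}, the radicand lies in $[1,1+h^2/6]$. So
$0\le\re a(t)\le\gamma$, and $|a(t)|\le3$ for $t\in[0,2]$. Furthermore,
\begin{equation}\label{eq:S}
 S_{a(t)}(x_*+\ii y)=(y-t)^2+\psi(t)+\psi'(t)(y-t)-\psi(y)\ge\tfrac12(y-t)^2,
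\end{equation}
with equality at $y=t$. We also have $S_{-1}(x_*+\ii y)\ge2$. Both $S_{a(t)}$ and
$S_{-1}$ are strictly increasing in $x$ for $x\ge x_*$.

\emph{Step 2: the problem.} Let $\nu=(\varphi,t)\in[0,2\pi]^{r-1}\times[0,2]$.
Let $f=f(\varphi)$ be the unit vector in $\R^r$ with spherical coordinates
$\varphi$, with $f=1$ if $r=1$. Put
\[
  A(\nu)=ff^T\otimes A_{a(t)}+(I_r-ff^T)\otimes A_{-1}.
\]
This matrix is unitarily similar to the direct sum of $A_{a(t)}$ and $r-1$ copies
of $A_{-1}$. So $\|A(\nu)\|\le4$, and \eqref{eq:square} and \eqref{eq:S} show
that $\alpha(\nu)=x_*$ for every $\nu$. Condition \eqref{eq:lowrank} holds with
$X=Y=I_r\otimes(1,0,\dots,0)^T$. On $\mathcal N$ the matrix $A(\nu)$ acts
diagonally with the eigenvalues $\ii y_l$. Thus $\alpha^{\mathcal N}=1$, and the
separation is $\gamma$.

\emph{Step 3: what a certifying subspace must approximate.} Let $\V$ be
$\delta$-certifying, and fix $\nu=(\varphi,t)$. There are a unit vector $v\in\V$
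and a point $z=x+\ii y$ with $x_*-\delta\le x\le x_*$ and
$\|(zI-A(\nu))v\|\le1$. Hence
\[
  \|((x_*+\ii y)I-A(\nu))v\|^2-1\le3\delta .
\]
Extend $f_1=f$ to an orthonormal basis $f_1,\dots,f_r$ of $\R^r$, and write
$v=\sum_if_i\otimes(v_0^{(i)},b^{(i)})$. By \eqref{eq:square} and \eqref{eq:S},
\[
 \tfrac12(y-t)^2|v_0^{(1)}|^2+2\sum_{i\ge2}|v_0^{(i)}|^2
 +h^2\sum_{i\ge1}\|b^{(i)}-v_0^{(i)}\beta(y)\|^2\le3\delta .
\]
Together with \eqref{eq:beta}, this gives
$\|v-v_0^{(1)}f\otimes(1,\beta(t))\|\le L_0\sqrt\delta/h$ for an absolute
constant $L_0$. If $L_0\sqrt\delta/h\le1/4$, then $|v_0^{(1)}|\ge1/2$, and so
\begin{equation}\label{eq:must}
  \dist\bigl(f\otimes(1,\beta(t)),\V\bigr)\le2L_0\sqrt\delta/h .
\end{equation}

\emph{Step 4: the dimension.} Let $Z$ be the $m\times m$ matrix with the columns
$\beta(y_1),\dots,\beta(y_m)$. Its entries are
\[
 Z_{lj}=\frac{\mu}{2h}\int_{\R}(x_*+h\operatorname{sgn}\omega)\,
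        e^{-h|\omega|}\,e^{-\ii(y_j-y_l)\omega}\,d\omega .
\]
We have $x_*-h=1/(x_*+h)\ge3/7$. Restricting the integral to
$|\omega|\le\pi q/h$ and using Parseval's identity, we find for all $u\in\C^m$
that
\[
 u^*Zu\ge\frac{\mu}{2h}\cdot\frac37\,e^{-\pi q}\cdot\frac{2\pi q}{h}\,\|u\|^2
 \ge\frac15e^{-\pi q}\|u\|^2 .
\]
Consider the $rm$ vectors $e_i\otimes(1,\beta(y_j))$, where $e_1,\dots,e_r$ is
the standard basis of $\R^r$. They form a matrix whose smallest singular value is
at least $e^{-\pi q}/5$. If $\dim\V\le rm/2$, the Eckart--Young theorem shows
that their squared distances to $\V$ sum to at least $(rm/2)e^{-2\pi q}/25$. One
of these distances then exceeds $e^{-\pi q}/8$.

This contradicts \eqref{eq:must} if $\delta\le c_1\gamma e^{-2\pi q}$, where
$c_1=(16L_0)^{-2}$. The same condition ensures $L_0\sqrt\delta/h\le1/4$. Choose
$q=\lfloor(2\pi)^{-1}\log(c_1\gamma/\delta)\rfloor$. If $\gamma/\delta$ exceeds a
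suitable absolute constant, then $q\ge1$ and
$q\ge(4\pi)^{-1}\log(\gamma/\delta)$. We conclude that
$\dim\V>rm/2\ge rq/(2\sqrt{3\gamma})$.
\end{proof}

\begin{remark}
If $\delta\le\gamma^2$, then $\log(\gamma/\delta)\ge\frac12\log(1/\delta)$. So
for $0<\gamma\le\min\{c,1/3\}$ and $\delta\le\gamma^2$, Theorem~\ref{thm:main} is
optimal up to a constant factor in $r$, $\gamma$ and $\delta$ simultaneously.
For small $\delta$, the choice $\gamma=\delta/c$ gives a lower bound of order
$r\delta^{-1/2}$. Hence Proposition~\ref{prop:free} is optimal up to its
logarithmic factor.
\end{remark}

\section{Application to damping optimization}\label{sec:damp}

We first express Assumption~\ref{ass} in terms of the coefficients.

\begin{proposition}\label{prop:B}
Let $\Gamma\ge1$. Suppose that, on $\Om$, the numbers $\|M\|$, $\|C\|$, $\|K\|$
and $\epsilon\|w\|$ are at most $\Gamma$, and that the numbers
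$\smin(M)-\epsilon w_m$, $\epsilon\|w\|$ and $\smin(K)+\epsilon w_k$ are at least
$1/\Gamma$. Then Assumption~\ref{ass} holds with $J=I$, $R=8\Gamma^2$ and
$B=16\Gamma^5$.
\end{proposition}

\begin{proof}
Part (c) is clear. Since $M$ is invertible, $P$ has an eigenvalue, so
$\Lambda(\nu)$ is nonempty. For $|z|\ge8\Gamma^2$,
\[
 \smin(P(z))-\epsilon p(|z|)\ge\frac{|z|^2}{\Gamma}-4\Gamma|z|
 \ge\frac{|z|^2}{2\Gamma}\ge\frac{\smin(P(z))}{6\Gamma^2},
\]
which gives (a) and (b). For $|z|\le1/(4\Gamma^2)$ we have
$\smin(P(z))+\epsilon p(|z|)\ge1/\Gamma-2\Gamma|z|\ge1/(2\Gamma)$. For larger
$|z|$ we have $\epsilon p(|z|)\ge\epsilon\|w\|/(16\Gamma^4)\ge1/B$. This gives
(d).
\end{proof}

For a structure with $r$ external dampers, the matrices $M$ and $K$ are fixed and
\begin{equation}\label{eq:damp}
  C(\nu)=C_{\mathrm{int}}+\sum_{j=1}^r\nu_j\,g_jg_j^T ,
\end{equation}
where $\nu_j$ is the viscosity of the $j$th damper and the nonzero vector
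$g_j\in\R^n$ describes its position. Condition \eqref{eq:lowrank} holds with
$X=Y$ equal to a basis matrix of $\spn\{g_1,\dots,g_r\}$. The space $\mathcal N$
consists of the displacements that do not engage any damper.

\begin{corollary}
Suppose that the damping problem \eqref{eq:damp} satisfies the hypotheses of
Proposition~\ref{prop:B}, and let $\delta\in(0,1)$. Then Algorithm~\ref{alg}
finds $\nu_k$ with $\alpha(\nu_k)-\alpha_*\le\Delta_k\le\delta$ after at most
$1+Lr(\gamma+\delta)^{-1/2}\log(2/\delta)$ iterations, where $L$ depends only on
$\Gamma$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:B} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The norm of $K$ need not enter the constant. Suppose that $K$ is fixed and
Hermitian positive semidefinite, and that $w_k>0$. With $J=(I+K)^{-1}$ we have
$\|J\|\le1$, $\|KJ\|\le1$ and
\[
  \|u\|\le\|P(z;\nu)Ju\|+\bigl(1+|z|\,\|C(\nu)\|+|z|^2\|M(\nu)\|\bigr)\|Ju\| .
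\]
For a given $R$, parts (c) and (d) of Assumption~\ref{ass} then hold with a bound
that is independent of $\|K\|$. Parts (a) and (b) must still be checked.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Under Assumption~\ref{ass}, the number of iterations of the subspace framework is
bounded independently of the size of the polynomial, and without any
non-degeneracy condition. In general, the dimension needed to certify a small
error can grow exponentially with the number of parameters. For a low-rank
parameter dependence it grows at most linearly with the rank.

The bounds count iterations, and hence subspace dimensions. They say nothing
about the cost of minimizing the reduced abscissa, which remains a nonconvex
problem. Like the theorem in \cite{MM}, they require globally rightmost points in
step~2, which a locally convergent inner method does not guarantee. They are
uniform in $n$ only for families of problems that share a constant $B$.

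The lower bounds concern the certification of a minimum, not the time at which an
accurate iterate first appears, and the examples have $M=0$. Whether the
logarithm in Proposition~\ref{prop:free} can be removed remains open.

\end{document}
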